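# Regularization of Soft-Constrained Reach–Avoid Games: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Soft-constrained Hamilton–Jacobi reachability limits the time that a trajectory may spend outside a soft constraint set. The main approximation theorem of Mballo, Lee, and Tomlin asserts that Lipschitz regularizations $W_\epsilon$ increase to the value function $W$, with an explicit error bound. That theorem cannot be proved as stated. We give a scalar linear game that satisfies all its hypotheses and in which both convergence claims and the error bound fail on an open set. Under the original hypotheses, we then prove a corrected theorem with a weaker error bound and a different limit: the value under an infinitesimal relaxation of the soft constraint. Convergence follows from one scalar inequality. The original limit is recovered almost everywhere, and locally in measure, for all but countably many offsets of the soft constraint. It is recovered everywhere if there is no disturbance and the velocity sets are convex.

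## I. Introduction

Hamilton–Jacobi (HJ) reachability certifies that a system can complete a task safely in spite of disturbances. The certificate is a sublevel set of a value function. When that function is replaced by an approximation, safety depends on both the size and the sign of the error.

Mballo, Lee, and Tomlin [1] extended the method to soft constraints, which may be violated for a limited total time. Their value function $W$ contains the integral of an indicator and can be discontinuous. They replace the indicator by a ramp of width $\epsilon$ and compute the resulting value $W_\epsilon$. Their main approximation result [1, Thm. 2] links the two functions through an argument involving normal integrands, an interchange theorem, and Egorov's theorem.

This paper shows that three of the five assertions of that theorem are false, so no proof at the stated strength exists. It then gives a short proof of a corrected theorem under the same hypotheses. No result of [1] is used in the proofs.

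### A. Contributions

1. We construct a game satisfying the hypotheses of [1] in which $W-W_\epsilon\ge1$ on an open set for every $\epsilon>0$ (Proposition 1).
2. We prove the two true assertions and replace the other three (Theorem 1). The proof of pointwise convergence uses only monotonicity and a scalar inequality.
3. We recover the limit claimed in [1] almost everywhere for all but countably many offsets of the soft constraint. We recover it everywhere for undisturbed systems with convex velocity sets (Theorem 2).
4. We give an inner approximation of the reach–avoid set. It converges in measure if the offset $0$ is not exceptional and the zero level set of $W$ at the given budget is null (Proposition 2). For the point-mass model of [1], we verify the condition on the offset (Proposition 3).

### B. Related Work

**Time of crisis.** The time spent outside a set was studied as a cost by Doyen and Saint-Pierre [2]. Bayen and Rapaport [3] proved convergence of a regularization of the one-player problem. The undisturbed case of Theorem 2 is a reach–avoid counterpart of their result. Continuous violation costs in HJ reachability are developed in [4].

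**Closed constraints in games.** A player facing a non-anticipative strategy may be able to respect a closed constraint only approximately; see Cardaliaguet [5]. The work closest to our counterexample is that of Hirsch *et al.* [6, Sec. IV-B]. They use the dynamics $\dot x_1=a+b$ and a point target to show that a zero value need not certify success. We use the same mechanism, which the violation budget turns into a gap between values on an open set.

**Limits of trajectories.** Admitting uniform limits of trajectories as outcomes is classical [7], and Plaskacz and Quincampoix [8] use closures of outcome sets for games with discontinuous terminal cost. Part 2 of Theorem 2 applies this idea. Part 1 uses the standard device that a monotone function has only countably many jumps. Our Lipschitz estimate follows Evans and Souganidis [9]. The monotonicity argument and the estimate along a single trajectory are those of [1].

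## II. Problem Formulation

### A. Dynamics and Strategies

The state obeys
$$\dot{\mathrm x}(s)=f(s,\mathrm x(s),\mathbf a(s),\mathbf b(s)),\qquad \mathrm x(t)=x\in\mathbb R^n,\qquad 0\le t\le s\le T.$$
Here $f$ is bounded, uniformly continuous, and Lipschitz in the state uniformly in its other arguments. The sets $\mathcal A_t$ and $\mathcal B_t$ consist of the measurable inputs on $[t,T]$ with values in nonempty compact sets $\mathbb A$ and $\mathbb B$. The trajectory is denoted by $\phi_{t,x}^{\mathbf a,\mathbf b}$.

The disturbance uses a strategy $\delta\in\Delta_t$. This is a map $\mathcal A_t\to\mathcal B_t$ that is *non-anticipative*: controls agreeing a.e. on $[t,s]$ have images agreeing a.e. on $[t,s]$. Lebesgue measure is denoted by $\mu$.

### B. Target and Constraints

Let $g,c_1,c_2$ be Lipschitz on $[0,T]\times\mathbb R^n$, with $\{c_1\le0\}$ compact. At time $s$, their zero sublevel sets are the target $\mathbb T_s$, the hard constraint $\mathbb C_{1,s}$, and the soft constraint $\mathbb C_{2,s}$.

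This includes the setting of [1]. There the three sets are compact and Lipschitz in time for the Hausdorff distance, and the functions are space–time signed distances in any norm. All our counterexamples lie in that setting.

### C. Soft-Constrained Value Functions

Let $h_0=\mathbf 1_{(0,\infty)}$, and let $h_\epsilon(c)=\min\{1,\max\{0,c/\epsilon\}\}$ for $\epsilon>0$. Write $p=(t,x,z)$, where $z\in\mathbb R$ is the budget. For $\epsilon\ge0$ and a continuous path $\phi$ on $[t,T]$, set
$$J_\epsilon(\phi)=\min_{\tau\in[t,T]}\max\Big\{\max_{s\in[t,\tau]}c_1(s,\phi(s)),\ c_2(\tau,\phi(\tau)),\ g(\tau,\phi(\tau)),\ \int_t^\tau h_\epsilon\big(c_2(s,\phi(s))\big)\,ds-z\Big\}.\tag{1}$$
We call the four terms in braces the *entries*. The value functions are
$$W_\epsilon(p)=\sup_{\delta\in\Delta_t}\inf_{\mathbf a\in\mathcal A_t}J_\epsilon\big(\phi_{t,x}^{\mathbf a,\delta[\mathbf a]}\big),\qquad W=W_0.\tag{2}$$
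They are finite, and they are 1-Lipschitz in $z$.

The soft-constrained reach–avoid set $\widetilde{\mathcal{RA}}_Q$ consists of the pairs $(t,x)$ such that, for every $\delta$, some $\mathbf a$ and $\tau$ make all entries of $J_0$ nonpositive with $z=Q$. The definitions give
$$\{W(\cdot,\cdot,Q)<0\}\subseteq\widetilde{\mathcal{RA}}_Q\subseteq\{W(\cdot,\cdot,Q)\le0\}\subseteq\{c_1\le0\}.\tag{3}$$

## III. Limitation of the Original Regularization Theorem

This section recalls [1, Thm. 2] and refutes its last three assertions. Define
$$E_\epsilon(\phi)=\{s\in[t,T]:0<c_2(s,\phi(s))<\epsilon\},\qquad \beta_\epsilon(t,x)=\mu\Big(\bigcup_{\delta\in\Delta_t}\bigcap_{\mathbf a\in\mathcal A_t}E_\epsilon\big(\phi_{t,x}^{\mathbf a,\delta[\mathbf a]}\big)\Big).$$
The assertions are:

- **(S1)** $W_\epsilon$ is Lipschitz for each $\epsilon>0$.
- **(S2)** $W_\epsilon$ is nondecreasing as $\epsilon\downarrow0$.
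- **(S3)** $W_\epsilon\to W$ pointwise.
- **(S4)** $W_\epsilon\to W$ in measure on compact sets.
- **(S5)** $|W-W_\epsilon|\le\beta_\epsilon\le T-t$.

**Proposition 1.** *Let $T=4$ and $\dot x=a+b$, with $|a|\le2$ and $|b|\le1$. Put $\rho(s)=\operatorname{dist}(s,[1,2])$ and*
$$\mathbb T_s=[3-s,9],\qquad \mathbb C_{1,s}=[-9,9],\qquad \mathbb C_{2,s}=[-\rho(s),\rho(s)],$$
*with signed distances in the $\ell^1$ norm. On the open set where $0<t<1$, $|x|<1-t$, and $\frac12<z<1$, the following hold:*

1. *$W_\epsilon=-z$ for every $\epsilon>0$.*
2. *$W\ge1-z$.*
3. *$\beta_\epsilon=0$ whenever $0<\epsilon\le1-t$.*

*Hence (S3), (S4), and (S5) are false.*

*Proof:* See Appendix A.

The controller can hold the state arbitrarily close to $0$ during $[1,2]$, at negligible ramp cost. The disturbance can keep the state away from $0$ at almost every time, so the indicator charges a full unit.

The example also refutes [1, Thm. 4], which asserts that $\{W_\epsilon(\cdot,\cdot,Q)\le-\beta_\epsilon\}$ lies in $\widetilde{\mathcal{RA}}_Q$ and converges to it in measure. For $Q=\frac34$ and all $\epsilon\le\frac12$, that set contains the region $0<t<\frac12$, $|x|<1-t$, on which $W\ge\frac14$.

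*Remark 1.* The argument in [1, App. G] passes from $J_0-J_\epsilon\le\mu(E_\epsilon)$ to $W-W_\epsilon\le\sup_\delta\inf_{\mathbf a}\mu(E_\epsilon)$. This step is invalid, because a control that makes $\mu(E_\epsilon)$ small need not be nearly optimal for $J_\epsilon$. The characterization of $W_\epsilon$ as a viscosity solution [1, Thm. 3] concerns a fixed $\epsilon$ and does not depend on this step.

## IV. A Corrected Regularization Theorem

A superscript $r\in\mathbb R$ indicates that $c_2$ is replaced by $c_2-r$ throughout (1) and (2). Thus $W^r$ is the exact value for the soft constraint $c_2\le r$, and $W_\epsilon^r$ is its regularization. We call $r$ the *offset*. Since $W^r$ is nonincreasing in $r$, it has one-sided limits
$$W^{r+}:=\lim_{q\downarrow r}W^q\ \le\ W^r\ \le\ \lim_{q\uparrow r}W^q=:W^{r-}.$$

The key observation is that a ramp lies between two shifted steps, up to an error $\epsilon$:
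$$h_0(c-\epsilon)\ \le\ h_\epsilon(c)\ \le\ h_0(c-\epsilon^2)+\epsilon.\tag{4}$$
Indeed, $h_\epsilon(c)=1$ for $c>\epsilon$, and $h_\epsilon(c)\le\epsilon$ for $c\le\epsilon^2$. The error is uniform in $c$, so it passes through the supremum and infimum in (2).

**Theorem 1.** *Under the assumptions of Section II, the following hold:*

1. *$W_\epsilon$ is Lipschitz in $(t,x,z)$ for each $\epsilon>0$.*
2. *$W_\epsilon$ is nondecreasing as $\epsilon\downarrow0$, and $W_\epsilon\le W$.*
3. *$W_\epsilon\to W^{0+}$ pointwise.*
4. *$W_\epsilon\to W^{0+}$ in measure on compact sets.*
5. *For each $\epsilon>0$, we have $W\le W_\epsilon^{-\epsilon}\le W^{-\epsilon}$ and*
$$0\le W(p)-W_\epsilon(p)\le\sup_{\mathbf a,\mathbf b}\mu\big(E_\epsilon(\phi_{t,x}^{\mathbf a,\mathbf b})\big)\le T-t.$$

*Proof:* See Appendix B.

Parts 1 and 2 give (S1) and (S2). By part 3, (S3) holds at $p$ *if and only if* $r\mapsto W^r(p)$ is right-continuous at $0$. Part 5 encloses $W$ between two Lipschitz values, $W_\epsilon$ and $W_\epsilon^{-\epsilon}$. The second comes from the same regularized game with $c_2+\epsilon$ in place of $c_2$.

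### A. Recovering the Original Limit

**Definition 1.** An offset $r$ is *regular* if, for almost every $(t,x)$, the equality $W^{r-}(t,x,z)=W^{r+}(t,x,z)$ holds for all $z$.

**Theorem 2.** *Under the assumptions of Section II, the following hold:*

1. *All but countably many offsets are regular. If $r$ is regular, then $W^r_\epsilon\to W^r$ almost everywhere and in measure on compact sets.*
2. *Let $K_\delta$ be the uniform closure of $\{\phi_{t,x}^{\mathbf a,\delta[\mathbf a]}:\mathbf a\in\mathcal A_t\}$. Then*
$$W^{0+}(p)=\sup_{\delta\in\Delta_t}\min_{\phi\in K_\delta}J_0(\phi).$$
*If $\mathbb B=\{b\}$ and every set $f(s,x,\mathbb A,b)$ is convex, then $W^{0+}=W$, so (S3) and (S4) hold.*

*Proof:* See Appendix C.

By part 1, an arbitrarily small change of the soft threshold restores (S4). By part 2, (S3) and (S4) hold in full generality once $W$ is redefined to admit uniform limits of trajectories.

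### B. Inner Approximation of the Reach–Avoid Set

For $Q\in(0,T]$ and $\epsilon>0$, define
$$\mathcal R_Q^\epsilon=\{(t,x):W_\epsilon^{-\epsilon}(t,x,Q)<0\}.$$

**Proposition 2.** *The inclusion $\mathcal R_Q^\epsilon\subseteq\widetilde{\mathcal{RA}}_Q$ always holds. If the offset $0$ is regular and $\{W(\cdot,\cdot,Q)=0\}$ is null, then $\mu(\widetilde{\mathcal{RA}}_Q\setminus\mathcal R_Q^\epsilon)\to0$ as $\epsilon\downarrow0$.*

*Proof:* See Appendix D.

This replaces [1, Thm. 4]. The condition on the zero level set already appears in [1, Rem. 1].

## V. Examples

### A. A Fixed Soft Constraint with Nonempty Interior

The failure of (S3) does not require the soft constraint to shrink to a point. Take the input sets of Proposition 1, $T=2$, and
$$\dot x_1=a+b,\qquad \dot x_2=\min\{|x_1|,1\}.$$
Let $\mathbb C_{1,s}=[-9,9]^2$, $\mathbb C_{2,s}=[-1,1]^2$, and $\mathbb T_s=[-1,1]\times[3-s,9]$, with $\ell^1$ signed distances. Start from $p=(0,(0,1),0)$.

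Against any strategy, the sampled control of Appendix A keeps $|x_1|$ as small as desired. The trajectories then approach the constant path $(0,1)$ uniformly. Taking $\tau=2$ gives $W_\epsilon(p)\le0$.

Against the sign strategy of Appendix A, $x_1\ne0$ almost everywhere, so $1<x_2(s)\le1+s$ for $s>0$. The budget entry of $J_0$ is then $\tau$, and the target entry is at least $2-2\tau$ when $\tau<1$. Hence $W(p)\ge\frac23$.

### B. An Integrator Without Disturbance

Assertion (S5) can fail even when (S3) and (S4) hold. Take $\dot x=a\in[-1,1]$, $T=3$, $g=c_2=|x|-1$, and $c_1=|x|-5$. Theorem 2 gives (S3) and (S4). Let $0<\epsilon\le1$ and $p=(0,2+\epsilon/4,1)$.

The control $\mathbf a\equiv0$ has $E_\epsilon=\emptyset$, so $\beta_\epsilon=0$. Driving to the origin at full speed incurs ramp cost $1-\epsilon/4$, so $W_\epsilon(p)\le-\epsilon/4$. However, reaching the target requires more than one unit of violation time. The initial pair is therefore outside $\widetilde{\mathcal{RA}}_1$, and $W(p)\ge0$ by (3).

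### C. The Point-Mass Landing Model

The first case study of [1] has state $x=(\dot y,y)$, horizon $T=1$, and dynamics
$$\ddot y=a-9.8+b,\qquad |a|\le60,\quad |b|\le10.$$
Let $c_2$ be the Euclidean signed distance to its soft constraint $[-10,10]\times[0,18]$. For initial states in a bounded set, $f$ can be truncated far away without changing any trajectory, so the preceding results apply locally.

**Proposition 3.** *For this model the offset $0$ is regular. In particular, (S4) holds.*

*Proof:* See Appendix E.

## VI. Conclusion

The regularized values of [1] converge to $W^{0+}$, which can lie strictly below $W$ on an open set. A scalar comparison between ramps and steps identifies this limit. The gap vanishes almost everywhere for all but countably many soft thresholds. At every threshold, tightening the soft constraint by the width of the ramp gives a valid inner approximation of the reach–avoid set.

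## Appendix

### A. Proof of Proposition 1

The signed distances are
$$c_1=|x|-9,\qquad c_2=|x|-\rho(s),\qquad g=\max\{3-s-x,\ x-9\}.$$
Indeed, each function has the correct sign and is 1-Lipschitz in the $\ell^1$ norm, and its absolute value is the distance to the boundary in the $x$ direction.

**1)** Fix $\delta$ and $0<\sigma\le\frac13$. Define the *sampled control* successively on the intervals $[t+k\sigma,t+(k+1)\sigma)$. It equals $-2$ if $\phi(t+k\sigma)\ge0$, and $2$ otherwise. This is well defined because $\delta$ is non-anticipative.

On each interval the state moves monotonically toward $0$, possibly passing it, at a speed between $1$ and $3$. By induction,
$$|\phi(s)|\le\max\{|x|-(s-t),\ 3\sigma\}.$$
Since $\rho(s)\ge1-s$,
$$c_2(s,\phi(s))\le\max\{|x|+t-1,\ 3\sigma-\rho(s)\}\le3\sigma.\tag{5}$$
At $\tau=4$, the entries are at most $-8$, $3\sigma-2$, $3\sigma-1$, and $12\sigma/\epsilon-z$. Letting $\sigma\downarrow0$ gives $W_\epsilon\le-z$. The last entry is never below $-z$, so equality holds.

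**2)** Define the *sign strategy* by $\delta[\mathbf a](s)=1$ if $\mathbf a(s)\ge0$, and $-1$ otherwise. Every resulting trajectory has $|\dot\phi|\ge1$ almost everywhere. A zero of $\phi$ with nonzero derivative is isolated, and there are only countably many isolated zeros. Thus $\phi\ne0$ almost everywhere, and the soft constraint is violated at almost every time in $[1,2]$.

For $\tau\ge2$, the last entry of $J_0$ is therefore at least $1-z$. For $\tau\le2$, the second and third entries sum to at least $3-\tau-\rho(\tau)\ge1$, so one of them is at least $\frac12>1-z$. Hence $W\ge1-z$.

**3)** Fix $\delta$ and $s\in[t,4]$. It suffices to find a control for which $s\notin E_\epsilon$.

If $s<1$, use the sampled control with $3\sigma<\rho(s)$. Then (5) gives $c_2(s,\phi(s))<0$.

If $s\ge1$, use $\mathbf a\equiv2$ when $x\ge0$ and $\mathbf a\equiv-2$ otherwise. Then $|\phi(s)|\ge s-t$ and $\rho(s)\le s-1$, so $c_2(s,\phi(s))\ge1-t\ge\epsilon$. ∎

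### B. Proof of Theorem 1

Every operation applied to the entries in (1) and (2) preserves order and commutes with adding a constant. An inequality between corresponding entries, valid up to a common constant for all trajectories and all $\tau$, therefore passes to the values. We call this *comparison*.

**1)** Take $p=(t,x,z)$ and $p'=(t',x',z')$ with $t\le t'$, and put $d=|t-t'|+|x-x'|+|z-z'|$. Given inputs on $[t,T]$, let $\phi$ be their trajectory from $(t,x)$. Let $\phi'$ be the trajectory from $(t',x')$ of their restrictions to $[t',T]$.

Write $\bar s=\max\{s,t'\}$. Boundedness of $f$ and Grönwall's inequality give $|\phi(s)-\phi'(\bar s)|\le Cd$ on $[t,T]$. The map $s\mapsto\bar s$ moves times by at most $d$ and sends $[t,\tau]$ onto $[t',\bar\tau]$. The functions $g,c_1,c_2,h_\epsilon$ are Lipschitz, and $0\le h_\epsilon\le1$. Hence the entries for $(\phi,\tau)$ and $(\phi',\bar\tau)$ differ by at most $C_\epsilon d$, and so do the two payoffs. The constant is independent of $p$, $p'$, and the inputs.

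Given $\delta'\in\Delta_{t'}$, define $\delta\in\Delta_t$ by playing a fixed disturbance before $t'$ and then applying $\delta'$ to the restricted control. Every input pair under $\delta$ restricts to a pair under $\delta'$. Thus $W_\epsilon(p')\le W_\epsilon(p)+C_\epsilon d$.

Given $\delta\in\Delta_t$, define $\delta'\in\Delta_{t'}$ by prefixing a fixed control on $[t,t')$, applying $\delta$, and restricting. Every input pair under $\delta'$ is the restriction of a pair under $\delta$. Thus $W_\epsilon(p)\le W_\epsilon(p')+C_\epsilon d$.

**2)** Apply comparison to $h_\epsilon\le h_{\epsilon'}$ for $0\le\epsilon'\le\epsilon$.

**3)** An offset $r$ lowers the second entry by $r$. Together with (4), comparison gives
$$W^{\epsilon}\ \le\ W_\epsilon\ \le\ W^{\epsilon^2}+T\epsilon+\epsilon^2.\tag{6}$$
Both bounds tend to $W^{0+}$ as $\epsilon\downarrow0$.

**4)** By parts 1 and 3, $W^{0+}$ is Borel. For compact $D$ and $\eta>0$, the sets $D\cap\{W^{0+}-W_\epsilon>\eta\}$ have finite measure and decrease to $\emptyset$. Their measures therefore tend to $0$.

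**5)** Apply the left inequality of (6) and part 2 with $c_2+\epsilon$ in place of $c_2$. This gives $W\le W_\epsilon^{-\epsilon}\le W^{-\epsilon}$.

Next, $0\le h_0-h_\epsilon\le\mathbf 1_{(0,\epsilon)}$, so every path satisfies
$$0\le J_0(\phi)-J_\epsilon(\phi)\le\mu(E_\epsilon(\phi)).\tag{7}$$
Bound the right side by its supremum over all trajectories and apply (2). ∎

### C. Proof of Theorem 2

**1)** Theorem 1, applied to $c_2-r$, shows that each $W^{r+}$ is Borel. So is $W^{r-}=\lim_{q\uparrow r}W^{q+}$. Let $\gamma$ be a finite measure with positive density on $[0,T]\times\mathbb R^{n+1}$, and put
$$m(r)=\int\arctan W^{r+}\,d\gamma.$$
This function is monotone, hence continuous outside a countable set. At a continuity point, dominated convergence gives
$$\int\big(\arctan W^{r-}-\arctan W^{r+}\big)\,d\gamma=0.$$
The integrand is nonnegative, so $W^{r-}=W^{r+}$ almost everywhere. Both functions are 1-Lipschitz in $z$, so Fubini's theorem shows that $r$ is regular.

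For regular $r$ we have $W^r=W^{r+}$ almost everywhere. The convergence now follows from parts 3 and 4 of Theorem 1.

**2)** The set $K_\delta$ is compact by the Arzelà–Ascoli theorem, and $J_\epsilon$ is continuous on it for $\epsilon>0$. For each path, $E_\epsilon(\phi)$ decreases to $\emptyset$, so (7) gives $J_\epsilon\uparrow J_0$.

Put $v_\delta=\sup_{\epsilon>0}\min_{K_\delta}J_\epsilon$, so that $v_\delta\le\inf_{K_\delta}J_0$. The sets $\{\phi\in K_\delta:J_\epsilon(\phi)\le v_\delta\}$ are nonempty, compact, and nested. Any common point satisfies $J_0\le v_\delta$, and hence $v_\delta=\min_{K_\delta}J_0$. Exchanging two suprema gives
$$W^{0+}=\sup_{\epsilon>0}\sup_\delta\min_{K_\delta}J_\epsilon=\sup_\delta\min_{K_\delta}J_0.$$

For the last claim we use Filippov's theorem [10]. For a continuous, bounded control system that is Lipschitz in the state, with compact control set and convex velocity sets, the trajectories from a given initial condition form a uniformly closed set. Thus $K_\delta$ contains only trajectories, and $W^{0+}=W$. ∎

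### D. Proof of Proposition 2

The inclusion follows from $W\le W_\epsilon^{-\epsilon}$ and (3).

If $0$ is regular, part 5 of Theorem 1 gives $W_\epsilon^{-\epsilon}(t,x,Q)\to W(t,x,Q)$ for almost every $(t,x)$. If the zero level set is also null, then by (3) the indicators of $\mathcal R_Q^\epsilon$ converge almost everywhere to that of $\widetilde{\mathcal{RA}}_Q$. All these sets lie in the compact set $\{c_1\le0\}$, so dominated convergence applies. ∎

### E. Proof of Proposition 3

Let $x^*=(0,9)$, $0<\lambda<1$, and $x_\lambda=(1-\lambda)x+\lambda x^*$. Restrict $x$ to a ball centered at $x^*$. Constants $C$ below may depend on its radius.

Given $\delta\in\Delta_t$ and $\mathbf a\in\mathcal A_t$, define $\hat{\mathbf a}$ and $\mathbf b$ by
$$\hat{\mathbf a}(s)=(1-\lambda)\mathbf a(s)+\lambda\big(9.8-\mathbf b(s-0.1)\big),\qquad \mathbf b=\delta[\hat{\mathbf a}],$$
with $\mathbf b=0$ before time $t$. These equations determine both inputs successively on intervals of length $0.1$. The control $\hat{\mathbf a}$ is admissible, and $\delta'[\mathbf a]:=\mathbf b$ is non-anticipative.

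Put $\phi=\phi_{t,x}^{\mathbf a,\mathbf b}$ and $\hat\phi=\phi_{t,x_\lambda}^{\hat{\mathbf a},\mathbf b}$. By linearity, $\hat\phi=(1-\lambda)\phi+\lambda\psi$, where $\psi$ starts at $x^*$ and has acceleration $\mathbf b(s)-\mathbf b(s-0.1)$. The velocity of $\psi$ stays in $[-1,1]$ and its height in $[8,10]$, so $c_2(\psi)\le-8$. The signed distance to a convex set is convex, and therefore
$$c_2(\phi(s))\le\lambda\quad\Longrightarrow\quad c_2(\hat\phi(s))\le-\lambda.$$
Also $|\hat\phi-\phi|\le C\lambda$. It follows that $J_0^{-\lambda}(\hat\phi)\le J_0^{\lambda}(\phi)+C\lambda$. Taking the infimum over $\mathbf a$ and then the supremum over $\delta$ yields
$$W^{0-}(t,x_\lambda,z)\le W^{-\lambda}(t,x_\lambda,z)\le W^{\lambda}(t,x,z)+C\lambda\le W^{0+}(t,x,z)+C\lambda.$$

The functions $W^{0\pm}$ are Borel and locally bounded. Integrate over $D=[0,1]\times\{|x-x^*|\le R\}\times[-R,R]$, change variables from $x$ to $x_\lambda$ on the left, and let $\lambda\downarrow0$. This gives $\int_DW^{0-}\le\int_DW^{0+}$.

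Since $W^{0+}\le W^{0-}$ and $R$ is arbitrary, the two functions agree almost everywhere. As in Appendix C, the offset $0$ is regular, and Theorem 2 gives (S4). ∎
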